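\documentclass{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Truthful MMS Approximations of Optimal Order\\ Under Additive Leveled Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much of the maximin share (MMS) a truthful mechanism can guarantee when valuations are additive and leveled, that is, when more goods are always better than fewer. For $n$ agents and $m=kn+r$ goods, $0\le r<n$, the best known ratio was $\frac{k}{k+1}$. We show that for $k\ge3$ and $n-r\ge3$ the best ratio that a truthful-in-expectation mechanism can guarantee in every outcome is
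\[
1-\Theta\!\left(\frac{1}{k\cdot\min\{rk+1,\;n-r\}}\right),
\]
with absolute constants. A deterministic truthful mechanism comes within a logarithmic factor of the optimal loss. When $r=0$, $k\ge2$ and $n\ge2\lceil\log_2k\rceil+2$, we also find the exact optimum among deterministic truthful non-bossy mechanisms. It is $\frac{2k-1}{2k}$, and in this case it is attained together with EFX.
\end{abstract}

\section{Introduction}

The \emph{maximin share (MMS)} of Budish~\cite{Bud11} is a standard benchmark for dividing indivisible goods. It is the value an agent can secure by splitting the goods into as many bundles as there are agents and taking the worst one. Good approximations of it exist for additive valuations, but they are hard to reconcile with incentives. Already for two agents, the guarantee of every deterministic truthful mechanism that allocates all goods tends to zero as the number of goods grows~\cite{ABCM17}.

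\emph{Leveled} valuations, under which a larger bundle is always preferred to a smaller one, escape this conflict. Christodoulou and Christoforidis~\cite{CC24} showed that a serial dictatorship with balanced quotas is then truthful, non-bossy and \emph{envy-free up to any good (EFX)}. Afshinmehr, Kazemi and Mehlhorn~\cite{AKM24} proved that, for additive leveled valuations, it also gives every agent a $\frac{k}{k+1}$ fraction of her MMS, where $k=\lfloor m/n\rfloor$.

This is a guarantee for one mechanism. In this paper we ask what the best truthful mechanism achieves. The answer depends strongly on the remainder of $m$ modulo $n$. For $k,n\ge3$, a loss of order $1/k$ is unavoidable when $m=kn$, however many agents there are. With one more good, the optimal loss drops to order $1/k^2$, provided $n\ge k+1$.

\subsection{Our Contribution}

All results concern additive leveled valuations. Write $m=kn+r$ with $k\ge1$ and $0\le r<n$, and put
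\[
h=\min\{r(k+1)+1,\;n-r\}.
\]
The \emph{loss} of an $\alpha$-MMS guarantee is $1-\alpha$. A randomized mechanism must meet its guarantee in every outcome.

\textbf{The optimal order of the loss.} We give a truthful-in-expectation mechanism with loss $\frac{1}{kh}$ (Theorem~\ref{thm:tie}). For $k\ge3$ and $n-r\ge3$, every truthful-in-expectation mechanism, and hence every deterministic truthful one, has loss at least $\frac{1}{756\,kh}$ (Theorem~\ref{thm:lower}). This bound assumes nothing else about the mechanism. It uses only instances that admit exact MMS allocations, so the loss is caused by incentives.

\textbf{Deterministic mechanisms.} For $r\ge1$ and $n-r\ge2$, we give a deterministic truthful non-bossy mechanism with loss at most $\frac{6\gamma}{kh}$, where $\gamma=\log_2\max\{2,\min\{k,n/r\}\}$ (Theorem~\ref{thm:det}). The factor $6\gamma$ improves to $2$ when $n-r\ge3\gamma(r(k+1)+1)$. The loss of the serial dictatorship can be larger by a factor of order $k$ (Proposition~\ref{prop:sd}).

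\textbf{An exact ratio.} For $r=0$ and $k,n\ge2$, no deterministic truthful non-bossy mechanism guarantees more than $\frac{2k-1}{2k}$ of the MMS (Theorem~\ref{thm:exact-lower}). If $n\ge2\lceil\log_2k\rceil+2$, such a mechanism attains this ratio together with EFX (Theorem~\ref{thm:exact-upper}). For $k=2$ and $n\ge4$, for example, the ratio rises from $2/3$ to $3/4$, which is optimal in this class.

Our mechanisms run in polynomial time and use only the agents' rankings of the goods. We do not claim that they are Pareto optimal or neutral, and we claim EFX for them only when $r=0$.

\subsection{Related Work}

We mention only the work closest to ours. The survey~\cite{Survey23} covers the wider area.

\textbf{MMS.} Exact MMS allocations need not exist for additive valuations~\cite{KPW18,FST21}. Those counterexamples arrange the goods in a matrix whose rows and columns give competing partitions, a device we borrow. Without incentives, the best ratio for additive valuations tends to $1$ as $n$ grows~\cite{FG26,LLTWZ26}.

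\textbf{Deterministic truthfulness.} Truthful MMS approximation for additive valuations was studied in~\cite{ABM16}. Characterizations are known for two agents~\cite{ABCM17}, and for any number of agents under non-bossiness and neutrality~\cite{BM25}. Our deterministic mechanism combines two earlier ideas. One is picking with geometrically growing quotas, which Aziz, Li and Wu~\cite{ALW19} used for chores. The other is picking from two pools in different orders, which appears in~\cite{ABCM17} and~\cite{CY26}.

\textbf{Truthfulness in expectation.} For general additive valuations, the guarantee has been raised from $1/n$~\cite{BT25} to $\Omega(1/\log n)$~\cite{BFM26} and then to a constant~\cite{MTW26}. Like these works, we round a truthful fractional allocation. Our rounding is the standard one of~\cite{BCKM13}. Babaioff and Frosh~\cite{BF26} rule out ratios above $9/10$ for all $n\ge3$ by comparing a unanimous profile with a single deviation, an argument they credit to work of Lin, Tao, Wu and Zhang on chores. Theorem~\ref{thm:lower} follows the same outline but needs a different instance, for two reasons. First, their instance is padded with $n-3$ valuable goods, so making it leveled by adding a constant leaves a gap of order only $1/(kn)$. Second, when $r>0$, a mechanism can use the probability of an extra good as a payment, and the argument has to survive such payments.

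\textbf{Leveled valuations.} P\'apai~\cite{Pap00} studied strategyproof assignment under these preferences, which she calls quantity-monotonic. Christodoulou and Christoforidis~\cite{CC24} give MMS bounds for several leveled classes. They also characterize, for strict leveled preferences, the mechanisms that are truthful, EFX, Pareto optimal, non-bossy and neutral. To our knowledge, the bound of~\cite{AKM24} was the best truthful guarantee for additive leveled valuations with $m\ge2n$.

\section{Models and Preliminaries}

\textbf{Model.} There are $n$ agents and a set $M$ of $m=kn+r$ goods, with $k\ge1$ and $0\le r<n$. Throughout,
\[
\ell=n-r,\qquad s=r(k+1),\qquad h=\min\{s+1,\ell\},
\]
so that $m=\ell k+s$.

\textbf{Valuation functions.} Each agent $i$ has a private valuation $V_i$ of the following kind.

\begin{definition}
A valuation $V$ is \emph{additive leveled} if $V(S)=\sum_{g\in S}V(g)$ for all $S\subseteq M$, and $V(S)>V(T)$ whenever $|S|>|T|$.
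\end{definition}

We extend every other function on goods to sets by summation as well.

\textbf{Allocation.} An allocation is a partition $B=(B_1,\dots,B_n)$ of $M$. In our mechanisms, agents $1,\dots,\ell$ receive $k$ goods each and are called \emph{low}. The other $r$ agents receive $k+1$ goods each, $s$ in total, and are called \emph{high}. The impossibility results do not assume this pattern.

\textbf{Fairness notions.} We use the maximin share~\cite{Bud11} and EFX~\cite{CKMPSW19}.

\begin{definition}
The \emph{maximin share} of $V$ is $\mu(V)=\max_B\min_jV(B_j)$, where $B$ ranges over all allocations. A maximizer is an \emph{MMS partition}. An allocation is \emph{$\alpha$-MMS} if $V_i(B_i)\ge\alpha\mu(V_i)$ for all $i$. It is \emph{EFX} if $V_i(B_i)\ge V_i(B_j\setminus\{g\})$ for all $i,j$ and all $g\in B_j$.
\end{definition}

\textbf{Mechanisms.} For fixed $n$ and $M$, a mechanism maps each profile of reported additive leveled valuations to a random allocation. It is $\alpha$-MMS, or EFX, if every allocation it can output has that property with respect to the reports. Our mechanisms break ties by a fixed order of the goods.

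\begin{definition}
A mechanism is \emph{truthful in expectation} if, whatever the others report, each agent maximizes her expected value by reporting her true valuation. A deterministic mechanism with this property is \emph{truthful}. A deterministic mechanism is \emph{non-bossy} if a change in one agent's report that leaves her bundle unchanged leaves the whole allocation unchanged.
\end{definition}

\textbf{A normal form.} Additive leveled valuations are exactly those that are close to a constant in the $1$-norm.

\begin{lemma}\label{lem:normal}
An additive valuation $V$ is leveled if and only if $\sum_{g\in M}|V(g)-c|<c$ for some $c>0$.
\end{lemma}

\begin{proof}
If $c$ exists and $|S|>|T|$, then $V(S)-V(T)\ge c-\sum_g|V(g)-c|>0$.

Conversely, let $V$ be leveled and sort the goods by decreasing value. Put $j=\lfloor(m-1)/2\rfloor$ and let $c>0$ be the value of the $(j+1)$-th good. Let $T$ consist of the first $j$ goods and $S$ of the last $j+1$. These sets are disjoint and cover every good except possibly the $(j+1)$-th. Hence
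\[
\sum_g|V(g)-c|=\bigl(V(T)-jc\bigr)+\bigl((j+1)c-V(S)\bigr)=c-\bigl(V(S)-V(T)\bigr)<c.\qedhere
\]
\end{proof}

When we prove a guarantee for an agent, we scale her valuation $V$ so that $c=1$ and write $\mu=\mu(V)$. The \emph{deficit} of a good is $\delta(g)=\max\{0,1-V(g)\}$. We put
\[
Q=\delta(M),\qquad P=\sum_g\max\{0,V(g)-1\}.
\]
Then $P+Q<1$, and $V(S)\ge|S|-\delta(S)$ for every $S$.

\begin{lemma}\label{lem:main}
With this notation, the following hold.
\begin{enumerate}
\item[(a)] In an MMS partition, every bundle has at least $k$ goods and at least $\ell$ bundles have exactly $k$. In particular, any $k+1$ goods are worth more than $\mu$.
\item[(b)] If $|S|=k$ and $\delta(S)\le Q/\theta$ for some $1\le\theta\le\ell$, then $V(S)\ge\bigl(1-\frac{1}{k\theta}\bigr)\mu$.
\item[(c)] If $S$ consists of the $q$ best goods of a set $A$ with $|A|\ge\theta q$, where $\theta\ge1$, then $\delta(S)\le\delta(A)/\theta$.
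\end{enumerate}
\end{lemma}

\begin{proof}
(a) Some partition has only bundles of size at least $k$, and a smaller bundle is worth less than each of these. So an MMS partition has no bundle smaller than $k$. At most $r$ of its bundles can then be larger.

(b) By (a), $\ell\mu\le\ell k+P$, so $\mu\le k+P/\theta$. Therefore
\[
\Bigl(1-\frac{1}{k\theta}\Bigr)\mu\le k-\frac1\theta+\frac P\theta\le k-\frac Q\theta\le V(S).
\]

(c) The best goods of $A$ have the smallest deficits in $A$.
\end{proof}

By (a), a high agent always receives her full MMS. So only the low agents need to be analyzed.

\section{Truthfulness and Approximate MMS Guarantees}

We first locate the weakness of the serial dictatorship. We then prove the matching bounds, and finally turn to deterministic mechanisms.

\subsection{The Loss of the Serial Dictatorship}

In the mechanism of~\cite{CC24,AKM24}, the low agents in turn take their $k$ best remaining goods, and then the high agents in turn take $k+1$. The last low agent chooses from only $s+k$ goods, and her whole deficit may lie on these.

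\begin{proposition}\label{prop:sd}
The serial dictatorship is $\bigl(1-\frac{1}{k\min\{r+1,\ell\}}\bigr)$-MMS. If $k,\ell\ge2$, it is not $\alpha$-MMS for any $\alpha>1-\frac{1}{3(r+1)(k+1)}$.
\end{proposition}

\begin{proof}
Each low agent chooses from at least $s+k\ge(r+1)k$ goods, so Lemma~\ref{lem:main} gives the first statement.

For the second, let $\varepsilon=\frac{1}{s+k+1}=\frac{1}{(r+1)(k+1)}$. Let all agents value the same $s+k$ goods at $1-\varepsilon$ and the others at $1$. This is leveled by Lemma~\ref{lem:normal}, and the last low agent receives $k-k\varepsilon$. Putting $s$ cheap goods into $r$ bundles of size $k+1$, and splitting the other $k$ cheap goods between two bundles of size $k$, shows that $\mu\ge k-\lceil k/2\rceil\varepsilon$. Her ratio is therefore at most $1-\lfloor k/2\rfloor\varepsilon/k\le1-\varepsilon/3$.
\end{proof}

\subsection{A Randomized Mechanism with Loss $1/(kh)$}

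\textbf{Description of the algorithm.} Each low agent rejects her $s$ worst goods. Her other $\ell k$ goods are cut into $k$ groups of $\ell$ consecutively ranked goods. She receives one uniformly random good from each group. An edge coloring correlates these random choices so that no good is given twice.

\begin{algorithm}[ht]
\caption{One good from each group}\label{alg:tie}
\begin{algorithmic}[1]
\REQUIRE The low agents' rankings of the goods, listed from worst to best
\ENSURE A random allocation
\STATE For each low agent $i$ and each $t\in\{1,\dots,k\}$, create a slot $(i,t)$
\STATE Join $(i,t)$ to the goods in positions $s+(t-1)\ell+1,\dots,s+t\ell$ of $i$'s list
\STATE Partition the edges of this bipartite graph into $\ell$ matchings and draw one uniformly at random
\STATE Give each low agent the goods matched to her slots
\STATE Deal the other $s$ goods, $k+1$ each, to the high agents in a fixed order
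\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tie}
Under additive leveled valuations, Algorithm~\ref{alg:tie} is truthful in expectation and $\bigl(1-\frac{1}{kh}\bigr)$-MMS. Every agent receives at least her full MMS in expectation.
\end{theorem}

\begin{proof}
Every slot has degree $\ell$. Every good is joined to at most one slot of each low agent, so it has degree at most $\ell$. By K\H{o}nig's edge-coloring theorem, the edges split into $\ell$ matchings. Each of these must cover every slot, so the algorithm is well defined.

Each edge is drawn with probability $1/\ell$. The expected value of a low agent is therefore $1/\ell$ times her value for the $\ell k$ goods that she reports as best. The true ranking maximizes this, and the maximum is at least $\mu$ by Lemma~\ref{lem:main}(a). The reports of the high agents are ignored.

Fix a low agent, and let $\delta_1\ge\dots\ge\delta_m$ be the deficits along her list. The good in her $t$-th slot has position at least $s+1+(t-1)\ell\ge th$. Her bundle thus has deficit at most
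\[
\sum_{t=1}^k\delta_{th}\le\sum_{t=1}^k\frac{\delta_{(t-1)h+1}+\dots+\delta_{th}}{h}\le\frac Qh.
\]
Lemma~\ref{lem:main}(b) with $\theta=h$ completes the proof.
\end{proof}

\begin{remark}\label{rem:rr}
Suppose the low agents instead pick in round-robin order for $k$ rounds. The $t$-th worst good of each again has position at least $s+1+(t-1)\ell$, so the MMS ratio is the same. This rule is not truthful in general. It is EFX, because each low agent likes every good of her own at least as much as every good left for the high agents.
\end{remark}

\subsection{A Matching Impossibility}

\begin{theorem}\label{thm:lower}
Let $k\ge3$ and $n-r\ge3$. If a mechanism for additive leveled valuations is truthful in expectation and $\alpha$-MMS, then $\alpha\le1-\frac{1}{756\,kh}$.
\end{theorem}

The proof uses nine goods that every nearly fair allocation must divide in one of two ways. If $s$ is small, we make three of them unattractive, so that their holders need the other six as compensation. If $\ell$ is small, we make all nine attractive. In both cases only $O(h)$ goods differ from a common value, and this keeps the gap of order $1/(kh)$.

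\begin{proof}
\textbf{The instance.} Nine \emph{core} goods are arranged in a $3\times3$ matrix. For an integer $T$ fixed below, they have a weight $w$ and two perturbations $\pi,\pi'$:
\[
w=\begin{pmatrix}T-6&1&5\\2&T-9&7\\4&8&T-12\end{pmatrix},\qquad
\pi=\begin{pmatrix}-3&-3&4\\0&0&0\\0&0&1\end{pmatrix},\qquad
\pi'=\begin{pmatrix}0&0&-1\\0&0&0\\0&0&1\end{pmatrix}.
\]
We call the diagonal goods \emph{anchors} and the other six \emph{small}. The small goods have total weight $27$. Every row and every column has weight $T$. The perturbations have the following sums.
\begin{center}
\begin{tabular}{c|cc}
 & rows & columns\\\hline
$\pi$ & $(-2,0,1)$ & $(-3,-3,5)$\\
$\pi'$ & $(-1,0,1)$ & $(0,0,0)$
\end{tabular}
\end{center}
Outside the core, $\pi=\pi'=0$, and the weights are as follows.

\textbf{Case 1: $s+1\le\ell$.} Let $T=-13$, so the anchors weigh $-19,-22,-25$. There are $s$ \emph{bad} goods of weight $-41$, and all remaining goods have weight $0$. Then $\sum_g|w(g)|=93+41s\le93h$.

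\textbf{Case 2: $s+1>\ell$.} Let $T=28$. There are $\ell-3$ \emph{heavy} goods of weight $28$, and all remaining goods have weight $0$. Then $\sum_g|w(g)|=28\ell=28h$.

In both cases, let $\Lambda=8\sum_g|w(g)|+12$ and define
\[
V(g)=\Lambda+8w(g)+\pi(g),\qquad V'(g)=\Lambda+8w(g)+\pi'(g),\qquad Z=k\Lambda+8T.
\]
The absolute values of each perturbation sum to at most $11$, so $V$ and $V'$ are leveled by Lemma~\ref{lem:normal}. We have $Z\le k(744h+12)$ in Case~1 and $Z=k(224h+12)+224$ in Case~2. Hence $Z\le756\,kh$, and it suffices to prove $\alpha\le1-1/Z$.

\textbf{The shares.} Fill each row up to size $k$ with goods of weight $0$. These bundles have $V$-values $Z-2$, $Z$ and $Z+1$. The other goods can be split into $r$ bundles of size $k+1$ and $\ell-3$ bundles of size $k$ and weight at least $T$. In Case~1 the larger bundles take the bad goods, and in Case~2 each smaller bundle takes one heavy good. All these further bundles are worth at least $Z$ under both valuations, the larger ones by leveledness. Thus $\mu(V)\ge Z-2$. Using the columns in place of the rows gives $\mu(V')\ge Z$.

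Suppose that $\alpha>1-1/Z$, and consider any outcome at a profile in $\{V,V'\}^n$. All values are integers, so
\begin{equation}\label{eq:threshold}
\text{an agent reporting $V$ receives at least $Z-2$, and one reporting $V'$ at least $Z$.}
\end{equation}

\textbf{The outcome uses the rows or the columns.} A bundle of fewer than $k$ goods is worth less than the filled first row, which violates~\eqref{eq:threshold}. So every bundle has at least $k$ goods. A bundle of size $k$ and weight at most $T-1$ is worth at most $Z-8+5=Z-3$. So every bundle of size $k$ has weight at least $T$.

In Case~1, a bundle with a bad good or with two anchors has weight at most $-41+27<T$. Hence the $s$ bad goods lie in bundles of more than $k$ goods. There are at most $r$ such bundles, and together they contain at most $rk+r=s$ goods. So they contain nothing else, and the anchors lie in three different bundles of size $k$ with no bad good.

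In Case~2, at least $\ell$ bundles have size $k$, so at least three of them have no heavy good. Each of these has weight at least $28>27$, so it contains an anchor. Hence the anchors lie in three different bundles of size $k$ with no heavy good.

In both cases, the three anchors are accompanied by small goods of total weight at least $6$, $9$ and $12$, respectively. Since $6+9+12=27$, all three bounds are equalities. The small weights are $1,2,4,5,7,8$, so the first anchor comes with $\{1,5\}$ or with $\{2,4\}$. The first choice forces $\{2,7\}$ and $\{4,8\}$ for the other anchors, which gives the rows. The second forces $\{1,8\}$ and $\{5,7\}$, which gives the columns. All other goods in these three bundles have weight $0$.

\textbf{The deviation.} Let $B$ be the random allocation when everybody reports $V$. Since $V(M)-V'(M)=-1$, some agent $i$ satisfies
\begin{equation}\label{eq:negative}
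\mathbb E[V(B_i)]<\mathbb E[V'(B_i)].
\end{equation}
Let $B'$ be the random allocation when $i$ alone switches to $V'$. It never uses the columns: the first two filled columns have $V$-value $Z-3$, and one of them would go to an agent reporting $V$. So $B'$ uses the rows. The filled first row has $V'$-value $Z-1$, so it goes to an agent other than $i$. Since $V$ and $V'$ agree outside the first row, $V(B'_i)=V'(B'_i)$ always. Truthfulness for $V$, and then for $V'$, gives
\[
\mathbb E[V(B_i)]\ge\mathbb E[V(B'_i)]=\mathbb E[V'(B'_i)]\ge\mathbb E[V'(B_i)].
\]
This contradicts~\eqref{eq:negative}.
\end{proof}

\begin{remark}
The row-or-column argument applies to MMS partitions too, so $\mu(V)=Z-2$ and $\mu(V')=Z$. Every profile in $\{V,V'\}^n$ therefore admits an exact MMS allocation. If some agent has valuation $V$, use the rows and give her the first. Otherwise use the columns. The theorem also remains true if payments are allowed and utilities are quasi-linear, because the payments cancel when the two truthfulness inequalities are added.
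\end{remark}

\subsection{A Deterministic Mechanism}

By Lemma~\ref{lem:main}, it suffices that each agent takes only a small fraction of the goods offered to her. Agents who pick late must then take few goods, yet every low agent needs $k$ of them. We use two pools, so that an agent who is late in one pool can complete her bundle by picking early in the other.

\textbf{Description of the algorithm.} Assume $\ell\ge2$ and let $z=\lfloor\ell/2\rfloor$. The parameters are quotas $q_1,\dots,q_z\in\{0,\dots,k\}$. Form two disjoint teams of $z$ low agents, and write $(j,t)$ for the $t$-th member of team $j\in\{1,2\}$. Agent $(j,t)$ has quota $q_t$ in pool $j$ and quota $k-q_t$ in the other pool. If $\ell$ is odd, the remaining low agent has quota $k$ in pool $1$ and $0$ in pool $2$.

Independently of the reports, split $M$ into pools $M_1$ and $M_2$ whose sizes exceed their total quotas by $\lfloor s/2\rfloor$ and $\lceil s/2\rceil$. This is possible because the quotas sum to $\ell k=m-s$.

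\begin{algorithm}[ht]
\caption{Picking from two pools}\label{alg:pools}
\begin{algorithmic}[1]
\REQUIRE Quotas $q_1,\dots,q_z$ and the low agents' rankings of the goods
\ENSURE An allocation
\FOR{$j=1,2$}
\STATE Order the low agents: first those outside team $j$, then $(j,z),(j,z-1),\dots,(j,1)$
\STATE In this order, each agent fills her quota in pool $j$ with her best remaining goods of $M_j$
\ENDFOR
\STATE Deal the other $s$ goods, $k+1$ each, to the high agents in a fixed order
\end{algorithmic}
\end{algorithm}

For any quotas, Algorithm~\ref{alg:pools} is truthful. The goods offered to a low agent in either pool do not depend on her report, her valuation is additive across the pools, and the high agents' reports are ignored. It is non-bossy because a low agent's bundle determines her picks in both pools.

Put $p_0=\lfloor s/2\rfloor$ and $p_t=p_{t-1}+q_t$. In pool $j$, agent $(j,t)$ is offered at least $p_t$ goods. An agent outside team $j$ whose quota there is $q$ is offered at least $q+p_z$ goods.

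\begin{theorem}\label{thm:det}
Let $r\ge1$, $\ell\ge2$ and $\gamma=\log_2\max\{2,\min\{k,n/r\}\}$. Under additive leveled valuations, there is a deterministic truthful non-bossy mechanism that is $\alpha$-MMS for
\[
\alpha=1-\frac1k\max\Bigl\{\frac{2}{s+1},\frac{6\gamma}{\ell}\Bigr\}\;\ge\;1-\frac{6\gamma}{kh}.
\]
\end{theorem}

\begin{proof}
Let $d=\min\{p_0,\lfloor z/(2\gamma)\rfloor\}$ and $\theta=d+1$. Then $1\le\theta\le\ell$. Since $z\ge\ell/3$, we also have
\[
\theta\ge\min\Bigl\{\frac{s+1}{2},\frac{\ell}{6\gamma}\Bigr\}.
\]
We choose the quotas so that, in each pool, every low agent is offered at least $\theta$ times her quota. By Lemma~\ref{lem:main}(c), her bundle then has deficit at most $(\delta(M_1)+\delta(M_2))/\theta=Q/\theta$, and Lemma~\ref{lem:main}(b) gives the theorem.

If $d=0$, any quotas will do. Otherwise define, recursively,
\[
q_t=\min\{k,\lfloor p_{t-1}/d\rfloor\}.
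\]
Then $p_t\ge(d+1)q_t$, as required for the members of team $j$ in pool $j$. For the other agents it suffices to show that $p_z\ge dk$.

Suppose that $p_z<dk$. Then $d\le p_{t-1}<dk$ for every $t\le z$, so $q_t=\lfloor p_{t-1}/d\rfloor\ge p_{t-1}/(2d)$. Using $(1+\frac{1}{2d})^{2d}\ge2$ and $z\ge2d\gamma$, we obtain
\[
p_z\ge p_0\Bigl(1+\frac{1}{2d}\Bigr)^z\ge p_0\,2^\gamma\ge\min\{p_0k,\;p_0n/r\}.
\]
Now $p_0k\ge dk$. Also $p_0\ge rk/2$ because $r\ge1$, so $p_0n/r\ge nk/2\ge dk$. This contradicts $p_z<dk$.
\end{proof}

\begin{remark}
For $k,\ell\ge3$, Theorem~\ref{thm:lower} shows that this loss has optimal order whenever $\ell\ge3\gamma(s+1)$, or $k$ is bounded, or $n/r$ is bounded. For example, let $m=kn+1$ with $k\ge3$ and $n-1\ge3(k+2)\log_2k$. The ratio is then $1-\frac{2}{k(k+2)}$, while that of the serial dictatorship is at most $1-\frac{1}{6(k+1)}$.
\end{remark}

\subsection{The Exact Ratio for Non-Bossy Mechanisms When $n$ Divides $m$}

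When $r=0$, the last agent in each pool has no choice. We let her take only one good there.

\begin{theorem}\label{thm:exact-upper}
Let $m=kn$ with $k\ge2$ and $n\ge2\lceil\log_2k\rceil+2$. Under additive leveled valuations, there is a deterministic truthful non-bossy mechanism that is EFX and $\frac{2k-1}{2k}$-MMS.
\end{theorem}

\begin{proof}
Run Algorithm~\ref{alg:pools} with $q_1=1$ and $q_t=\min\{k,p_{t-1}\}$ for $t\ge2$. All bundles have size $k$, so the allocation is EFX by leveledness.

By induction, $p_t\ge\min\{k,2^{t-1}\}$ for $t\ge1$, and hence $p_z\ge k$. So every agent is offered at least twice her quota in each pool, except for agent $(j,1)$ in pool $j$. Fix an agent $i$. If she is $(j,1)$, let $x$ be the deficit of her single good from pool $j$. Otherwise let $x=0$. By Lemma~\ref{lem:main}(c), her bundle has deficit at most $x+(Q-x)/2$. Since $Q<1-P$,
\[
V(B_i)\ge k-\frac{Q+x}{2}\ge k-\frac12+\frac{P-x}{2}.
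\]
Write $\beta=\frac{2k-1}{2k}$ and $\mu=k+y$. Then $\beta\mu=k-\frac12+\beta y$, so it remains to show that $\beta y\le(P-x)/2$.

\textbf{Case 1: $P\ge x$.} From $\mu\le V(M)/n$ we get $y\le(P-Q)/n\le(P-x)/2$. The right side is nonnegative and $0<\beta\le1$, so the bound follows.

\textbf{Case 2: $P<x$.} All bundles of an MMS partition have size $k$, and one of them contains the good of deficit $x$. Thus $y\le P-x<0$. The bound follows because $\beta\ge\frac12$.
\end{proof}

\begin{theorem}\label{thm:exact-lower}
Let $m=kn$ with $k,n\ge2$. If a deterministic mechanism for additive leveled valuations is truthful, non-bossy and $\alpha$-MMS, then $\alpha\le\frac{2k-1}{2k}$.
\end{theorem}

\begin{proof}
Suppose that $\alpha>\frac{2k-1}{2k}$. Given the reports of the others, the \emph{menu} of an agent is the set of bundles she can obtain by varying her own report. By truthfulness, she receives a bundle of her menu that is best for her report. By leveledness, all bundles in a menu have the same size. This size is at least $k$, as otherwise an agent who values all goods equally would get at most $\frac{k-1}{k}$ of her MMS. So every agent always receives exactly $k$ goods. Call a good \emph{forced} in a menu if all its bundles contain that good.

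\medskip
\noindent\textbf{Claim 1.} \emph{If $a$ is forced in a menu and $b\ne a$, then the menu has a bundle with $b$ and a bundle without $b$.}

\medskip
Let $0<x<\frac12$, and give value $1$ to all goods other than $a$ and $b$. If no bundle contains $b$, put $V(a)=1-x$ and $V(b)=1+x$. Then $\mu=k$ and the agent receives $k-x$. If every bundle contains $b$, put $V(a)=V(b)=1-x$. Then $\mu=k-x$ and she receives $k-2x$. Both valuations are leveled by Lemma~\ref{lem:normal}. As $x\to\frac12$, the ratios tend to $\frac{2k-1}{2k}$ and $\frac{2k-2}{2k-1}$, both below $\alpha$. This proves Claim~1.

\medskip
For $u\in\mathbb R^M$, ``reporting $u$'' will mean reporting the leveled valuation $g\mapsto1+u(g)/(1+\|u\|_1)$. It orders the bundles of size $k$ as $u$ does. An agent \emph{hates} $b$ if, among bundles of size $k$, her report strictly prefers every bundle without $b$ to every bundle with $b$. If she hates $b$ and receives it, then $b$ is forced in her menu.

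\medskip
\noindent\textbf{Claim 2.} \emph{If all agents other than $i$ hate $b$, and some bundle in the menu of $i$ contains $b$, then $b$ is forced in her menu.}

\medskip
Suppose that her menu has bundles both with and without $b$. Fix numbers $u(g)$, $g\ne b$, that are linearly independent over $\mathbb Q$, and let $i$ report them together with a variable value $u(b)=t$. Let $S$ be the best bundle of her menu without $b$, and let $S'\cup\{b\}$ be the best one with $b$, where $|S'|=k-1$. Both are unique and independent of $t$. She receives $S$ for $t<t^*$ and $S'\cup\{b\}$ for $t>t^*$, where
\[
t^*=u(S)-u(S').
\]
By non-bossiness, the allocation is the same for all $t<t^*$. Let $j$ be the agent who receives $b$ in it, and choose a good $a\in S\setminus S'$.

Now change the report of $j$ to the vector with value $-2$ on $b$, value $1$ on $a$, and $0$ elsewhere. She still hates $b$, and for each $t$ her menu is unchanged. For $t<t^*$, the good $b$ is forced in her menu, so by Claim~1 she now receives both $a$ and $b$. For $t>t^*$, her menu has a bundle without $b$, so she does not receive $b$.

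With the new report of $j$, the allocation at any $t<t^*$ therefore differs from the allocation at any $t>t^*$. By non-bossiness, so does the bundle of $i$. Her new menu must then have bundles both with and without $b$, since otherwise her choice would not depend on $t$. Let $C$ be the best one without $b$, and let $C'\cup\{b\}$ be the best one with $b$, where $|C'|=k-1$. Her choice changes only at $t=u(C)-u(C')$, so
\[
u(C)-u(C')=t^*=u(S)-u(S').
\]
By linear independence, the coefficients of $u(a)$ on the two sides agree, so $a\in C$. For $t<t^*$, both $i$ and $j$ then receive $a$. This contradiction proves Claim~2.

\medskip
To finish, fix two goods $a\ne b$. Give the other goods positive values that sum to less than $1$ and have distinct subset sums. Extend these values to two reports $X$ and $Y$ by
\[
X(a)=-3,\quad X(b)=-1,\qquad Y(a)=-1,\quad Y(b)=-3.
\]
An agent reporting $X$ hates $a$, and one reporting $Y$ hates $b$. Both reports put the bundles that avoid $a$ and $b$ above all others, in the same strict order. So an agent who holds neither good can switch between $X$ and $Y$ without changing her bundle, and hence without changing the allocation.

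Let $i$ be the agent who receives $a$ when everybody reports $X$. Then $a$ is forced in her menu. By Claim~1, she has a report that gives her both $a$ and $b$. Let her use it, and switch the other agents to $Y$ one at a time. The allocation stays the same during these switches. By Claim~2, $b$ is now forced in the menu of $i$.

Let $i$ report $Y$ as well. Among the bundles containing $b$, both $X$ and $Y$ put those without $a$ first, in the same strict order. Her menu has such a bundle by Claim~1. So she receives $b$ but not $a$, and some agent $j\ne i$ receives $a$. For the same reason, switching $i$ to $X$ changes neither her bundle nor the allocation. Next switch all agents other than $i$ and $j$ to $X$, one at a time. The allocation again stays the same.

Now all agents other than $j$ hate $a$, and $j$ holds $a$. By Claim~2, $a$ is forced in her menu. So $j$ receives $a$ when everybody reports $X$. This contradicts the choice of $i$.
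\end{proof}

\section{Conclusion and Discussion}

For additive leveled valuations with $k\ge3$ and $n-r\ge3$, the optimal loss of a truthful-in-expectation mechanism is $\Theta(1/(kh))$. When $n$ divides $m$, the guarantee $\frac{k}{k+1}$ of~\cite{AKM24} therefore has the right order. Its loss can be reduced from $\frac{1}{k+1}$ to $\frac{1}{2k}$ once $n\ge2\lceil\log_2k\rceil+2$, and no further by deterministic truthful non-bossy mechanisms. For other remainders, the optimal loss can be much smaller than $1/k$.

Three questions remain open. First, we do not know whether deterministic mechanisms need the factor $\gamma$ in Theorem~\ref{thm:det}. Second, the loss $1/(kh)$ is attainable with truthfulness in expectation, and separately with EFX (Remark~\ref{rem:rr}). Proposition~\ref{prop:sd} achieves both with loss $O(1/(kh))$ when $r=0$, or $k$ is bounded, or $n/r$ is bounded, but we do not know whether this is possible in general. Third, Theorem~\ref{thm:lower} does not cover $k=2$ or $n-r=2$.

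\begin{thebibliography}{99}

\bibitem{AKM24}
M.~Afshinmehr, M.~Kazemi, and K.~Mehlhorn.
\newblock MMS approximations under additive leveled valuations.
\newblock arXiv preprint, October 2024.

\bibitem{Survey23}
G.~Amanatidis, H.~Aziz, G.~Birmpas, A.~Filos-Ratsikas, B.~Li, H.~Moulin, A.~A. Voudouris, and X.~Wu.
\newblock Fair division of indivisible goods: Recent progress and open questions.
\newblock {\em Artificial Intelligence}, 322:103965, 2023.

\bibitem{ABCM17}
G.~Amanatidis, G.~Birmpas, G.~Christodoulou, and E.~Markakis.
\newblock Truthful allocation mechanisms without payments: Characterization and implications on fairness.
\newblock In {\em EC}, 2017.

\bibitem{ABM16}
G.~Amanatidis, G.~Birmpas, and E.~Markakis.
\newblock On truthful mechanisms for maximin share allocations.
\newblock In {\em IJCAI}, 2016.

\bibitem{ALW19}
H.~Aziz, B.~Li, and X.~Wu.
\newblock Strategyproof and approximately maxmin fair share allocation of chores.
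\newblock In {\em IJCAI}, 2019. arXiv:1905.08925.

\bibitem{BFM26}
M.~Babaioff, U.~Feige, and N.~Manaker Morag.
\newblock Truthful-in-expectation mechanisms for MMS approximation.
\newblock arXiv:2604.27211, 2026.

\bibitem{BF26}
M.~Babaioff and G.~Frosh.
\newblock On the limitations of truthful maximin share approximation.
\newblock arXiv:2611.41740, 2026.

\bibitem{BM25}
M.~Babaioff and N.~Manaker Morag.
\newblock On truthful mechanisms without Pareto-efficiency: Characterizations and fairness.
\newblock In {\em EC}, 2025.

\bibitem{BT25}
X.~Bu and B.~Tao.
\newblock Truthful and almost envy-free mechanism of allocating indivisible goods: The power of randomness.
\newblock In {\em FOCS}, 2025. arXiv:2407.13634.

\bibitem{Bud11}
E.~Budish.
\newblock The combinatorial assignment problem: Approximate competitive equilibrium from equal incomes.
\newblock {\em Journal of Political Economy}, 119(6):1061--1103, 2011.

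\bibitem{BCKM13}
E.~Budish, Y.-K. Che, F.~Kojima, and P.~Milgrom.
\newblock Designing random allocation mechanisms: Theory and applications.
\newblock {\em American Economic Review}, 103(2):585--623, 2013.

\bibitem{CKMPSW19}
I.~Caragiannis, D.~Kurokawa, H.~Moulin, A.~D. Procaccia, N.~Shah, and J.~Wang.
\newblock The unreasonable fairness of maximum Nash welfare.
\newblock {\em ACM Trans. Econ. Comput.}, 7(3), 2019.

\bibitem{CY26}
A.~Chernulich and M.~B. Yenmez.
\newblock Who picks first? Compensatory fairness when equal division is impossible.
\newblock arXiv:2611.09685, 2026.

\bibitem{CC24}
G.~Christodoulou and V.~Christoforidis.
\newblock Fair and truthful allocations under leveled valuations.
\newblock arXiv:2407.05891, 2024.

\bibitem{FG26}
U.~Feige and V.~Grinberg.
\newblock Approximate MMS allocations for large number of agents.
\newblock arXiv:2611.33051, 2026.

\bibitem{FST21}
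U.~Feige, A.~Sapir, and L.~Tauber.
\newblock A tight negative example for MMS fair allocations.
\newblock In {\em WINE}, 2021.

\bibitem{KPW18}
D.~Kurokawa, A.~D. Procaccia, and J.~Wang.
\newblock Fair enough: Guaranteeing approximate maximin shares.
\newblock {\em J. ACM}, 65(2), 2018.

\bibitem{LLTWZ26}
Z.~Lin, S.~Liu, B.~Tao, X.~Wu, and Y.~Zhang.
\newblock $(1-\varepsilon)$-MMS allocations.
\newblock arXiv:2611.33052, 2026.

\bibitem{MTW26}
M.~Ma, B.~Tao, and F.~Wang.
\newblock Truthful-in-expectation mechanism with constant maximin-share guarantee.
\newblock arXiv:2609.35670, 2026.

\bibitem{Pap00}
S.~P\'apai.
\newblock Strategyproof multiple assignment using quotas.
\newblock {\em Review of Economic Design}, 5:91--105, 2000.

\end{thebibliography}
\end{document}
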